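# Gaussian Noise Is Nearly Optimal for Noisy, Iterative Algorithms in Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic generalization bounds for noisy, iterative algorithms depend on the distribution of the noise, which suggests adapting the noise to the set of possible updates. We show that, for a given covariance, little can be gained over the Gaussian noise of Stochastic Gradient Langevin Dynamics (SGLD). For every update set in $\mathbb R^d$, the capacity under Gaussian noise is at most $O(\log^6 d)$ times the capacity under any other noise. The same comparison holds for every input distribution, up to an additive term. Consequently, Gaussian noise minimizes the worst-case generalization error itself, up to polylogarithmic factors. For maximal leakage and convex update sets, we determine the largest possible gain up to a universal constant. It is $\sqrt{\log(1+\kappa)}$, where $\kappa$ is the largest dimension in which the symmetrized set has a linear image close to the $L_1$-ball.

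## 1 Introduction

A learning algorithm generalizes if its output carries little information about its training set (Russo and Zou, 2016; Xu and Raginsky, 2017). This principle suits algorithms such as SGLD, where every iteration is an additive noise channel with a constrained input. Pensia, Jog and Loh (2018) used it to bound the expected generalization error. Issa, Esposito and Gastpar (2023) obtained high-probability bounds by replacing mutual information with maximal leakage.

Issa et al. also proposed a design problem: given a constraint on the updates and a variance budget, which noise leaks least? They proved that uniform noise minimizes their bound for $L_\infty$-bounded updates, among noises with i.i.d. symmetric unimodal components. They also found that $L_1$-bounded updates with Laplace noise have leakage bounded independently of the dimension. This leaves open whether some geometry allows a tailored noise to improve substantially on SGLD.

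The classical theorem that Gaussian noise minimizes mutual information does not settle the question, because it concerns Gaussian inputs and power constraints. Gradients may instead be sparse, low-rank or discrete, and the noise may be heavy-tailed, dependent across coordinates, and built from the gradients that it should hide.

Our contributions are the following. Here $G_\Sigma\sim\mathcal N(0,\Sigma)$, and $\xi$ is any noise in $\mathbb R^d$ with covariance $\Sigma$.

- For **every** input $V$ independent of the noise,
$$I(V;V+G_\Sigma)\le C\log^6(2d)\,\big(1+I(V;V+\xi)\big).\tag{1}$$
For capacities under an arbitrary input set, the additive term is unnecessary (Theorem 2). The factor cannot be smaller than order $\log d/\log\log d$.
- No noise improves the **worst-case generalization error** of this class of algorithms over Gaussian noise by more than a polylogarithmic factor (Theorem 6).
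- For maximal leakage, we find the **exact order** of the largest gain for every convex body (Theorem 7). An unbounded gain occurs only when the $L_1$ example of Issa et al. appears as a linear image of the symmetrized body.

### 1.1 Related Work

The extremality of Gaussian noise under power constraints goes back to Shannon; see Ihara (1978) and Diggavi and Cover (2001). Exact extremality already fails for binary inputs (Shamai and Verdú, 1992). We know of no earlier comparison for all inputs and noises with a loss subpolynomial in $d$. On noise design, Wang et al. (2021) optimize the covariance of SGLD, and Pääkkönen (2026) minimizes maximal leakage in one dimension. Wei et al. (2026) prove an asymptotic optimality of Gaussian noise for differential privacy.

Theorem 2 starts from a version, for dependent summands, of the entropy inequality of Kaimanovich and Vershik (1983). We control the dependence by conditioning, as in wringing (Ahlswede, 1982) and pinning (Montanari, 2008). We also use Maurey's empirical method and an iteration of Milman and Pisier (1987).

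Theorem 7 is modelled on the comparison of Gaussian and Rademacher averages by Maurey and Pisier (1976). Comparing a vector with a Gaussian through stochastic localization is an idea of Eldan and Lehec (2014). Closest to our argument are Paouris and Pathak (2026), who use a score-type martingale for conditioned Gaussians, and Brazitikos (2026), who obtains exponentially small errors by summing independent log-concave copies. These works assume log-concavity, which our noises need not satisfy.

## 2 Preliminaries, Setup, and a General Bound

### 2.1 Preliminaries

#### 2.1.1 Information Measures

For finitely valued $V$, maximal leakage (Issa, Wagner and Kamath, 2020) is $\mathcal L(V\to Y)=\log\sup_{\hat V}\sum_x\Pr(\hat V(Y)=x\mid V=x)$. For a Borel set $K\subseteq\mathbb R^d$, define
$$\mathsf C(K;\xi)=\sup_V I(V;V+\xi),\qquad \mathcal L(K;\xi)=\sup_V\mathcal L(V\to V+\xi),$$
where $V\in K$ is independent of $\xi$. Finitely valued inputs suffice. Both quantities are translation invariant. By data processing, neither increases when $(K,\xi)$ is replaced by $(AK,A\xi+\xi')$, for a matrix $A$ and an independent $\xi'$. If $\xi$ has a continuous density $f$, then
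$$\mathcal L(K;\xi)=\log\int f^K,\qquad\text{where } f^K(w)=\sup_{x\in K}f(w-x).\tag{2}$$

#### 2.1.2 Learning Setting

Let $S$ consist of $n$ i.i.d. samples, and let the loss take values in $[0,1]$. Write $\text{gen-err}(w,S)$ for the true risk of $w$ minus its empirical risk. Any output $W$ satisfies (Xu and Raginsky, 2017; Esposito et al., 2021)
$$|\mathbf E\,\text{gen-err}(W,S)|\le\sqrt{\frac{I(S;W)}{2n}},\qquad \Pr(|\text{gen-err}(W,S)|\ge\epsilon)\le2e^{\mathcal L(S\to W)-2n\epsilon^2}.\tag{3}$$

### 2.2 Problem Setup

Starting from a fixed $W_0\in\mathbb R^d$, the algorithm computes
$$W_t=g(W_{t-1})-\eta_tF_t(W_{t-1},Z_t)+\xi_t,\qquad 1\le t\le T,$$
where $Z_t\subseteq S$ is a batch. The $\xi_t$ have covariances $\Sigma_t\succ0$ and are independent of each other and of $S$. The output $W$ is any function of the trajectory.

- **Assumption 1 (Sampling):** The batches are selected independently of the noise.
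- **Assumption 2 ($K$-Boundedness):** Every $F_t$ takes values in a given bounded set $K$.

This is the class of Issa et al. (2023), except that $K$ replaces an $L_p$-ball and $F_t$ may depend on $t$. We put $K_t=-\eta_tK$.

### 2.3 Notation

The letters $C,c$ denote positive universal constants, $|\cdot|$ is the Euclidean norm, and $h$ is differential entropy. The vector $G$ is standard Gaussian and independent of everything else. The unit $L_p$-ball is $\mathcal B_p^d$, and $\Pi_E$ is the orthogonal projection onto $E$. The support function and Gaussian width are
$$s_K(y)=\sup_{x\in K}\langle x,y\rangle,\qquad \omega(K)=\mathbf E\,s_K(G).$$

### 2.4 General Bound

**Proposition 1.** *Under Assumptions 1 and 2,*
$$I(S;W)\le\sum_t\mathsf C(K_t;\xi_t),\qquad \mathcal L(S\to W)\le\sum_t\mathcal L(K_t;\xi_t).$$

*Proof.* This is the argument of Pensia et al. (2018) and Issa et al. (2023). Given the earlier iterates, $W_t$ is a known translate of $V_t+\xi_t$, where $V_t\in K_t$ is independent of $\xi_t$. Apply data processing and the chain rule for either measure. ∎

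We will use two known estimates for Gaussian noise. If $N$ balls of radius $r$ cover $K$, then comparison with the uniform mixture of Gaussians at their centers gives
$$\mathsf C(K;G)\le\log N+r^2/2.\tag{4}$$
If $K$ is compact and convex and $0\prec A\preceq I$, then
$$\log(1+\omega(K))\le\mathcal L(K;G)\le\omega(AK)-\log\det A.\tag{5}$$
For $A=I$, these are consequences of Hadwiger's formula and McMullen's inequality for the Wills functional; see Mourtada (2023). For general $A$, substitute $|w-x|\ge|Aw-Ax|$ in (2) and change variables.

## 3 Boundedness in an Arbitrary Set

**Theorem 2.** *Let $\Sigma\succ0$ and $\operatorname{Cov}\xi\preceq\Sigma$. For every Borel set $K\subseteq\mathbb R^d$,*
$$\mathsf C(K;G_\Sigma)\le C\log^6(2d)\,\mathsf C(K;\xi).\tag{6}$$
*Moreover, (1) holds for every input $V$.*

We do not determine the optimal exponent, but a nearly logarithmic factor is necessary. Take $K=\{ue_1,\dots,ue_d\}$ with $u=4\sqrt{\log d}$. A union bound and Fano's inequality give $\mathsf C(K;G)\ge\frac12\log d-\log2$. Now let $\xi$ have i.i.d. components with density $\frac32(1+|x|)^{-4}$, whose variance is one. Its density satisfies $f^K\le(1+u)^4f$, so $\mathsf C(K;\xi)=O(\log\log d)$.

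The proof adds many inputs together, until their sum fills so much volume in some subspace that no noise of bounded covariance can hide it. The inputs we use for this are dependent, so we first bound the price of dependence.

### 3.1 Bound for dependent inputs

Let $\mathcal X\subset\mathbb R^m$ be finite. Given a random variable $U$, let $\theta_0,\theta_1,\dots\in\mathcal X$ be conditionally i.i.d., and put
$$X_i=\theta_1+\dots+\theta_i+\sigma G.$$
Let $N$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $\nu$, so that $\Pr(N>i)=\nu\Pr(N=i)$. Let $O_1,\dots,O_B$ be copies of $(N,X_N)$ which, given $U$, are independent of each other and of $\theta_0$. Write $O^b=(O_1,\dots,O_b)$.

**Lemma 3.** *If $\mathsf C(\mathcal X;\xi)\le a$ for some noise with $\operatorname{Cov}\xi\preceq I$, then*
$$I(U;O^B)\le B\nu a+\nu\log|\mathcal X|+\frac{Bm}{2\sigma^2}.$$

*Proof.* Take $\xi$ independent of everything else. Fix $b$, and write $R=O^{b-1}$ and $O_b=(N,X_N)$. Then
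$$\begin{aligned}
h(X_{i+1}+\xi\mid R)-h(X_i+\xi\mid R)&\le I(\theta_{i+1};X_i+\theta_{i+1}+\xi\mid R)\\
&\le I(\theta_{i+1};X_i\mid R)+I(\theta_{i+1};\theta_{i+1}+\xi\mid X_i,R)\\
&\le I(\theta_0;X_i\mid R)+a.
\end{aligned}$$
The first line holds because conditioning on $\theta_{i+1}$ reduces the subtracted entropy. The second is data processing. The third uses exchangeability and the definition of capacity.

We also have $I(U;X_i\mid R)\le h(X_i+\xi\mid R)-h(\sigma G)$. By the Gaussian maximum entropy bound, $h(X_0+\xi)-h(\sigma G)\le m/(2\sigma^2)$. Telescoping and averaging over $N$ gives
$$\begin{aligned}
I(U;O_b\mid R)&\le\frac m{2\sigma^2}+\sum_{i\ge0}\Pr(N>i)\big(a+I(\theta_0;X_i\mid R)\big)\\
&=\frac m{2\sigma^2}+\nu a+\nu I(\theta_0;O_b\mid R).
\end{aligned}$$
Sum over $b$ and use $I(\theta_0;O^B)\le\log|\mathcal X|$. ∎

The cost $\nu\log|\mathcal X|$ of dependence is paid only once, whatever the number of blocks. To exploit this, define for a compact convex set $P$
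$$\mathsf v(P)=\sup_E\ \dim E\cdot\operatorname{vol}_E(\Pi_EP)^{1/\dim E},$$
where $E$ ranges over nonzero subspaces.

**Proposition 4.** *Let $\mathcal X\subset\mathbb R^d$ have at most $e^k$ points and diameter at most $r$. Suppose that $\operatorname{Cov}\xi\preceq I$ and $\mathsf C(\mathcal X;\xi)\le a$. For every integer $B\ge1$,*
$$\mathsf v(\operatorname{conv}\mathcal X)\le C\big(r\sqrt{a+k/B}+Ba+k\big).$$

*Proof.* Orthogonal projections preserve the hypotheses. It therefore suffices to bound $v=m\operatorname{vol}(P)^{1/m}$ when $P=\operatorname{conv}\mathcal X\subset\mathbb R^m$ has positive volume.

Let $U$ be uniform on $P$. Using barycentric coordinates in a triangulation, choose the $\theta_i$ so that $\mathbf E[\theta_i\mid U]=U$. Set
$$\sigma^2=12B,\qquad \bar M=B\nu=m\max\{512r^2/v^2,\ 111B/v\}.$$
Since $P$ lies in a ball of radius $r$, we have $v^2\le2\pi emr^2$, and so $\bar M\ge1$. The total length $M$ of the blocks then satisfies $\mathbf EM=\bar M$ and $\mathbf EM^2=\bar M^2+B\nu(1+\nu)\le3\bar M^2$. By the Paley–Zygmund inequality, $\Pr(M\ge\bar M/2)\ge1/12$.

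Condition on block lengths with $M\ge\bar M/2$. Let $\hat U$ be the sum of the $B$ observed vectors, divided by $M$. Then
$$\frac1m\mathbf E|\hat U-U|^2\le\frac{2r^2}{m\bar M}+\frac{4B\sigma^2}{\bar M^2}\le\frac{v^2}{128m^2}.$$
As $h(U)=m\log(v/m)$, the maximum entropy bound gives $I(U;\hat U)\ge\frac m2\log\frac{128}{2\pi e}\ge m$ for these lengths. The lengths are independent of $U$, so $I(U;O^B)\ge m/12$. Lemma 3 now yields
$$m/12\le\bar M(a+k/B)+m/24.$$
Substituting the value of $\bar M$ proves the claim. ∎

### 3.2 Proof of Theorem 2

The following variant of the Milman–Pisier theorem is proved in Appendix A.

**Lemma 5.** *Every compact convex $P\subset\mathbb R^d$ satisfies $\omega(P)\le C\log^{3/2}(2d)\,\mathsf v(P)$.*

We may assume $\Sigma=I$, $\mathbf E\xi=0$ and $\mathsf C(K;\xi)<\infty$.

*Small capacity.* Let a uniform sign $\varepsilon$ select one of two points of $K$ at distance $u$, and let $Y$ be the output. Pinsker's inequality and comparison with the best linear estimator give
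$$\mathsf C(K;\xi)\ge\tfrac12\mathbf E\big[\mathbf E[\varepsilon\mid Y]^2\big]\ge\frac{u^2}{2(u^2+4)}.$$
If $\mathsf C(K;\xi)\le1/4$, it follows that $\operatorname{diam}(K)^2\le16\,\mathsf C(K;\xi)$, and (4) proves (6). Otherwise, it suffices to prove (6) with $a=1+\mathsf C(K;\xi)$ in place of $\mathsf C(K;\xi)$.

*Local packings.* Let $\mathcal X\subseteq K$ be $r/4$-separated, with diameter at most $r$ and $k=\log|\mathcal X|$. Sudakov's inequality gives $\omega(\mathcal X)\ge cr\sqrt k$. By Lemma 5 and Proposition 4, there is an integer $L\asymp\log^{3/2}(2d)$ such that
$$r\sqrt k\le L\big(r\sqrt{a+k/B}+Ba+k\big)\qquad\text{for all integers }B\ge1.\tag{7}$$
Take $B=16L^2$, and suppose that $|\mathcal X|\ge e^{Ba}$. After discarding points, we have $Ba\le k\le17L^2a$. The right side of (7) is then at most $r\sqrt k/2+2Lk$. Hence
$$r\le4L\sqrt k<r_0:=17L^2\sqrt a.$$
Consequently, for $r\ge r_0$, every subset of $K$ of diameter at most $r$ can be covered by at most $e^{Ba}$ sets of diameter at most $r/2$.

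*Global covering.* Since $\Pr(|\xi|\ge\frac32\sqrt d)\le4/9$, Fano's inequality shows that a $3\sqrt d$-separated subset of $K$ has at most $e^{2a}$ points. Thus $K$ is covered by at most $e^{2a}$ sets of diameter at most $6\sqrt d$. After at most $C\log(2d)$ halvings, the diameters are below $r_0$. By (4),
$$\mathsf C(K;G)\le CL^2a\log(2d)+r_0^2/2\le C\log^6(2d)\,a,$$
which proves (6).

*A fixed input.* Suppose $I(V;V+\xi)<\infty$. Let $D(x)=D(P_{x+\xi}\|P_{V+\xi})$ and $J=\max\{1,\lceil D(V)\rceil\}$. Then $H(J)\le\mathbf EJ\le1+I(V;V+\xi)$. The set $\{x:D(x)\le j\}$ has capacity at most $j$ under $\xi$. Applying (6) to these sets,
$$I(V;V+G)\le H(J)+I(V;V+G\mid J)\le\big(1+C\log^6(2d)\big)\,\mathbf EJ.$$
This proves (1). ∎

### 3.3 Bound for the generalization error

Fix $K$, $n$, $T$ and the step sizes. Let $\operatorname{Gen}(\xi_1,\dots,\xi_T)$ be the supremum of $|\mathbf E\,\text{gen-err}(W,S)|$ over all data distributions, losses in $[0,1]$, and algorithms of Section 2.2.

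**Theorem 6.** *Let $a=\sum_t\mathsf C(K_t;G_{\Sigma_t})$. For all noises with covariances $\Sigma_t$,*
$$\operatorname{Gen}(G_{\Sigma_1},\dots,G_{\Sigma_T})\le\min\Big\{1,\sqrt{\frac an}\Big\}\le C\log^9(2dT)\operatorname{Gen}(\xi_1,\dots,\xi_T).$$

Hence no analysis based on Assumptions 1 and 2, whatever information measure it uses, can certify a larger gain for another noise. The lower bound uses full batches, an output that depends on the trajectory, and updates that need not be gradients. It does not exclude larger gains on particular problems. The proof is in Appendix B.

## 4 Boundedness in a Convex Body

For a convex body $K\subset\mathbb R^d$, let $\kappa(K)\in\{1,\dots,d\}$ be the largest $k$ for which some linear map $\pi:\mathbb R^d\to\mathbb R^k$ satisfies
$$\mathcal B_1^k\subseteq\pi(K-K)\subseteq2\mathcal B_1^k.$$
This number is invariant under invertible affine maps.

**Theorem 7.** *For every convex body $K$, every $\Sigma\succ0$ and every noise with $\operatorname{Cov}\xi\preceq\Sigma$,*
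$$\mathcal L(K;G_\Sigma)\le C\sqrt{\log(1+\kappa(K))}\;\mathcal L(K;\xi).$$
*Conversely, for every $K$ there is a noise $\xi$, with covariance $\Sigma\succ0$, for which the reverse inequality holds with $c$ in place of $C$.*

For $K=\mathcal B_p^d$ and $1/p+1/q=1$, coordinate projections and the cotype inequality for $\ell_q$ give $\log(1+\kappa)\asymp\min\{q,\log2d\}$. So for $L_2$- and $L_\infty$-bounded updates, Gaussian noise is optimal up to a constant, for every covariance and step size. For $L_1$-bounded updates, the gain reaches its largest possible order, $\sqrt{\log d}$.

The proof reduces leakage to a Cramér–Rao inequality that holds in every norm. Write $\rho(X)=\mathbf E[G\mid X+G]$ for the negative score of $X+G$. The following is proved in Appendix C.

**Proposition 8.** *If $X$ is bounded and $\mathbf E\operatorname{Cov}(X\mid X+\sqrt2G)\preceq I/96$, then every convex body $K$ satisfies*
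$$\omega(K)\le C\sqrt{\log(1+\kappa(K))}\;\mathbf E\,s_K(\rho(X)).$$

### 4.1 Proof of Theorem 7

Assume $0\in K$, $\Sigma=I/400$ and $\mathcal L(K;\xi)<\lambda<\infty$. Put $\delta=1/192$. Conditioning $\xi$ on an event of probability $p$ adds at most $\log(1/p)$ to the leakage, and leaves a covariance at most $\Sigma/p$. Condition on a large ball, then add a small, smooth, bounded noise. We may thus assume that $\xi$ is bounded with a continuous density $f$, that $\operatorname{Cov}\xi\preceq\delta I$, and that $\mathcal L(K;\xi)\le\lambda$.

*Step 1: there is $X$ with $X-\xi\in K$ and $\mathbf E\,s_K(\rho(X))\le2\lambda$.* Let $r=\max_{x\in K}|x|$. Given any $X$, choose measurably a maximizer $\phi(z)$ of $\langle x,\mathbf E[G\mid X+G=z]\rangle$ over $x\in K$. The field $v_X(x)=\mathbf E\phi(x+G)$ is smooth and takes values in $K$. Its Jacobian $\mathbf E[\phi(x+G)G^\top]$ has norm at most $r$, and
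$$\mathbf E\operatorname{div}v_X(X)=\mathbf E\langle\phi(X+G),G\rangle=\mathbf E\,s_K(\rho(X)).$$

For an integer $N\ge2r$, set $X_0=\xi$ and $X_{j+1}=X_j+v_{X_j}(X_j)/N$. Then $X_N=\Theta(\xi)$ for a diffeomorphism $\Theta$. Convexity gives $\Theta(x)-x\in K$, and therefore $f^K(\Theta(x))\ge f(x)$. Changing variables in (2) and applying Jensen's inequality,
$$\lambda\ge\mathbf E\log\det D\Theta(\xi)\ge\frac1N\sum_{j<N}\mathbf E\,s_K(\rho(X_j))-\frac{dr^2}N.$$
Here we used $\log\det(I+M)\ge\operatorname{tr}M-d\|M\|^2$ for $\|M\|\le1/2$. For large $N$, one of the $X_j$ has the required properties.

*Step 2: a change of metric.* For this $X$ and $Q\succeq0$, let $\mathcal I(Q)=I(X;Q^{1/2}X+G)$. Let $p$ be the density of $\zeta=Q^{1/2}\xi+G$, and put $K'=Q^{1/2}K$. Then $p^{K'}(Q^{1/2}X+G)\ge p(\zeta)$, and $\int p^{K'}\le e^\lambda$ by data processing. Gibbs' inequality gives $h(Q^{1/2}X+G)\le h(\zeta)+\lambda$. By the maximum entropy bound,
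$$\mathcal I(Q)\le\lambda+\tfrac\delta2\operatorname{tr}Q.\tag{8}$$
Two independent Gaussian observations are equivalent to one with the sum of their precisions, so $\mathcal I$ is subadditive. For $Q\succ0$, its gradient is $\frac12\mathbf E\operatorname{Cov}(X\mid Q^{1/2}X+G)$ (Reeves et al., 2018).

Let $Q$ minimize $\mathcal I(Q)-\frac\delta2\log\det Q$ over $0\prec Q\preceq I/2$. A minimizer exists because the objective diverges at singular matrices. Put $A=(2Q)^{1/2}$. Differentiating in the feasible directions $-uu^\top$ shows that $\mathbf E\operatorname{Cov}(X\mid Q^{1/2}X+G)\preceq\delta Q^{-1}$. Equivalently,
$$\mathbf E\operatorname{Cov}(AX\mid AX+\sqrt2G)\preceq I/96.\tag{9}$$
Comparing $Q$ with $I/2$, and using subadditivity and (8),
$$-\delta\log\det A\le\mathcal I(I/2-Q)\le\lambda+\tfrac\delta4\operatorname{tr}(I-A^2)\le\lambda-\tfrac\delta2\log\det A.$$
Hence $-\log\det A\le384\lambda$.

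*Step 3: conclusion.* Let $G''\sim\mathcal N(0,A^{-2}-I)$ be independent. Then $G'=A(G+G'')$ is standard Gaussian and $\mathbf E[G\mid X,G']=AG'$. Since $AX+G'$ is a function of $(X+G,G'')$,
$$\mathbf E[\rho(X)\mid AX+G']=A\,\mathbf E[G'\mid AX+G'].$$
Jensen's inequality gives $\mathbf E\,s_{AK}(\rho(AX))\le2\lambda$. By (9) and Proposition 8, $\omega(AK)\le C\lambda\sqrt{\log(1+\kappa)}$. The upper bound follows from (5):
$$\mathcal L(K;G/20)\le20\,\omega(AK)-\log\det A\le C\lambda\sqrt{\log(1+\kappa)}.$$

*The converse.* Choose coordinates in which $0\in K$ and $\pi$ is the projection onto the first $\kappa$ coordinates. Give $\xi$ independent Laplace components, with densities proportional to $e^{-\epsilon|x|}$ in these coordinates and to $e^{-\epsilon^2|x|}$ in the others. As $\pi K\subseteq2\mathcal B_1^\kappa$, equation (2) gives $\mathcal L(K;\xi)\le2\epsilon+O(\epsilon^2)$. Data processing and (5) give
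$$\mathcal L(K;G_\Sigma)\ge\log\big(1+\epsilon\,\omega(\pi K)/\sqrt2\big).$$
Finally, $2\omega(\pi K)=\omega(\pi(K-K))\ge\omega(\mathcal B_1^\kappa)\ge c\sqrt{\log(1+\kappa)}$. Take $\epsilon$ small. ∎

## References

- R. Ahlswede (1982). An elementary proof of the strong converse theorem for the multiple-access channel. *J. Combin. Inform. System Sci.* 7.
- N. Alon, V. Milman (1983). Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces. *Israel J. Math.* 45.
- P. Bizeul (2026). Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.
- S. Brazitikos (2026). A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.
- S. Diggavi, T. Cover (2001). The worst additive noise under a covariance constraint. *IEEE Trans. Inf. Theory* 47.
- R. Eldan, J. Lehec (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *GAFA Seminar Notes*.
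- A. R. Esposito, M. Gastpar, I. Issa (2021). Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Trans. Inf. Theory* 67.
- S. Ihara (1978). On the capacity of channels with additive non-Gaussian noise. *Inform. Control* 37.
- I. Issa, A. R. Esposito, M. Gastpar (2023). Generalization error bounds for noisy, iterative algorithms via maximal leakage. *COLT*.
- I. Issa, A. Wagner, S. Kamath (2020). An operational approach to information leakage. *IEEE Trans. Inf. Theory* 66.
- V. Kaimanovich, A. Vershik (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11.
- B. Klartag, J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.
- B. Maurey, G. Pisier (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58.
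- V. Milman, G. Pisier (1987). Gaussian processes and mixed volumes. *Ann. Probab.* 15.
- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- J. Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- J. Pääkkönen (2026). Uniform noise minimises maximal leakage under an absolute-moment budget. arXiv:2612.01399.
- G. Paouris, R. Pathak (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.
- A. Pensia, V. Jog, P.-L. Loh (2018). Generalization error bounds for noisy, iterative algorithms. *ISIT*.
- G. Reeves, H. Pfister, A. Dytso (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- S. Shamai, S. Verdú (1992). Worst-case power-constrained noise for binary-input channels. *IEEE Trans. Inf. Theory* 38.
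- B. Wang et al. (2021). Optimizing information-theoretical generalization bounds via anisotropic noise in SGLD. *NeurIPS*.
- Y. Wei, A. Bienstock, A. Polychroniadou (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
- A. Xu, M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

## Appendix A. Proof of Lemma 5

We use two facts.

1. A log-concave density on $\mathbb R^j$ with covariance $\Gamma$ is at most $C^j(\det\Gamma)^{-1/2}$. This is the slicing theorem (Klartag and Lehec, 2025).
2. If the uniform distribution on a convex body $P\subset\mathbb R^m$ has covariance $I$, then $\omega(P)\le Cm\sqrt{\log2m}$ (Bizeul, 2026, Theorem 1.1).

The second fact also follows from Theorem 7. For $\xi$ uniform on $P$, we have $\mathcal L(\epsilon P;\xi)\le m\log(1+\epsilon)$. Apply (5) and let $\epsilon\to0$.

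Now work in the affine hull of $P$, of dimension $m$. If $m\le1$, then $\omega(P)\le\mathsf v(P)$. Otherwise, let $\Gamma$ be the covariance of the uniform distribution on $P$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_m$. Let $E$ be spanned by the first $j=\lfloor m/2\rfloor$ eigenvectors.

The marginal on $E$ is log-concave and supported on $\Pi_EP$. The first fact gives $\sqrt{\gamma_j}\le C\operatorname{vol}(\Pi_EP)^{1/j}\le C\mathsf v(P)/j$. Linear contractions do not increase Gaussian width, so the second fact gives
$$\omega(\Pi_{E^\perp}P)\le\sqrt{\gamma_j}\,\omega(\Gamma^{-1/2}P)\le C\sqrt{\log2d}\;\mathsf v(P).$$
Moreover, $\omega(P)\le\omega(\Pi_EP)+\omega(\Pi_{E^\perp}P)$ and $\mathsf v(\Pi_EP)\le\mathsf v(P)$. Repeat the argument with $\Pi_EP$. It terminates after at most $\log_2d$ steps. ∎

## Appendix B. Proof of Theorem 6

The first inequality follows from (3) and Proposition 1. For the second, take $g=0$ and whiten each step. The trajectory becomes one use of a channel in $\mathbb R^{dT}$, with input set $\mathbf K=\prod_t\Sigma_t^{-1/2}K_t$ and noise of covariance $I$. Its Gaussian capacity is $a$. Let $\Lambda=C\log^6(2dT)\ge1$ be the factor in (6).

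*From codes to learning problems.* Suppose that $M\ge2$ codewords in $\mathbf K$ can be decoded with average success probability $p\ge1/M$. Let the samples be uniform on $\{0,1\}^M$, and let hypothesis $j$ have loss $z_j$ on sample $z$. Let $J$ minimize the empirical risk. Ties are broken uniformly, using an auxiliary random coordinate of the samples. With $Z_t=S$, the algorithm transmits codeword $J$ and outputs the decoded index $W$.

By symmetry, $J$ is uniform. The standard estimate for maxima of independent binomials gives
$$\Delta:=\mathbf E\,\text{gen-err}(J,S)\ge c\min\{1,\sqrt{(\log M)/n}\}.$$
A fixed hypothesis has expected generalization error zero. So, given $J$, every other hypothesis has expected generalization error $-\Delta/(M-1)$. Since $W$ and $S$ are independent given $J$,
$$\mathbf E\,\text{gen-err}(W,S)=\Delta\,\frac{Mp-1}{M-1}\ge\Delta\,(p-1/M).\tag{10}$$

*The case $a\le256\Lambda\log(192\Lambda)$.* By (4), $\mathbf K$ contains two points at distance $u\ge\sqrt a$. The centered noise in their direction lies in $(-2,2)$ with probability at least $3/4$. Some half-open interval of length $u$ therefore has probability at least $c\min\{1,u\}$, and a threshold test achieves $p-\frac12\ge c\min\{1,\sqrt a\}$. Then (10) is at least $c\Lambda^{-1}\sqrt{a/n}$.

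*The remaining case.* By (4), $\mathbf K$ has a $\sqrt a$-separated subset with at least $e^{a/2}$ points. Let $\mathcal X$ consist of $\lceil e^{a/16}\rceil$ of them. Under Gaussian noise, the decoding error is at most $|\mathcal X|e^{-a/8}\le1/2$, so Fano's inequality gives $\mathsf C(\mathcal X;G)\ge a/64$. By Theorem 2, some input $V\in\mathcal X$ has mutual information $b\ge a/(64\Lambda)\ge4\log(192\Lambda)$ under the given noise.

Its information density $\imath$ is at most $\log(1/P_V(V))$, so $\mathbf E(\imath-\log|\mathcal X|)_+\le1$. Therefore
$$b\le b/2+\Pr(\imath\ge b/2)\log|\mathcal X|+1.$$
As $\log|\mathcal X|\le a/8$, we obtain $\Pr(\imath\ge b/2)\ge1/(32\Lambda)$. Shannon's random coding bound provides a code of size $M=\lceil e^{b/4}\rceil$ with $p\ge\Pr(\imath\ge b/2)-Me^{-b/2}$. Thus
$$p-\frac1M\ge\frac1{32\Lambda}-3e^{-b/4}\ge\frac1{64\Lambda},$$
and (10) is at least $c\Lambda^{-3/2}\min\{1,\sqrt{a/n}\}$. ∎

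## Appendix C. Proof of Proposition 8

Put $N=(1+\kappa(K))^{33}$. Call a random symmetric matrix $D$ *$q$-sparse* if $0\preceq D\preceq I$ and $\mathbf ED\preceq qI$. Functions of symmetric matrices, including indicators, are defined spectrally.

### C.1 Three lemmas

The first lemma combines James's blocking argument with Talagrand's random selection proof of a theorem of Alon and Milman (1983).

**Lemma 9.** *If $R_i$ are i.i.d., symmetric and integrable, then $\mathbf E\,s_K(R_1+\dots+R_N)\ge2\,\mathbf E\,s_K(R_1)$.*

*Proof.* By symmetry, we may replace $s_K$ by the norm $\|\cdot\|=s_{K-K}$. Let $b=1+\kappa(K)$.

Any $b$ vectors $y_i$ of norm at least one have a signed sum of norm at least $4/3$. Otherwise, convexity and the triangle inequality would give $\frac23\|u\|_\infty\le\|\sum u_iy_i\|\le\frac43\|u\|_\infty$ for all $u$. The map $x\mapsto\frac32(\langle x,y_i\rangle)_i$ would then contradict the definition of $\kappa$. By repeated grouping, any $k=b^{15}$ such vectors have a signed sum of norm at least $(4/3)^{15}>64$.

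Now take $k^2$ such vectors, and let $M=\mathbf E\|\sum\varepsilon_iy_i\|$ with independent uniform signs. Let $\delta_i$ be independent Bernoulli$(1/k)$ variables. With probability at least $1/2$, at least $k$ of them equal one. Symmetrization, contraction and Khintchine's inequality give
$$32\le\mathbf E\sup_{x\in K-K}\sum_i\delta_i|\langle x,y_i\rangle|\le\frac1k\sup_{x\in K-K}\sum_i|\langle x,y_i\rangle|+2M\le(\sqrt2+2)M.$$
Hence $M\ge8$.

Normalize $\mathbf E\|R_1\|=1$, and let $J$ count the indices $i\le N$ with $\|R_i\|\ge1/2$. If $\mathbf EJ\ge k^2$, then $J\ge k^2$ with probability at least $1/2$. On that event, the average of $\|\sum\varepsilon_iR_i\|$ over the signs is at least $4$, which proves the claim. If $\mathbf EJ<k^2$, then exchangeability, Jensen's inequality and $N\ge8k^2$ give
$$\mathbf E\Big\|\sum R_i\Big\|\ge\mathbf E\max_i\|R_i\|\ge N\,\mathbf E\frac{\|R_1\|\mathbf 1\{\|R_1\|\ge1/2\}}{\max\{J,1\}}\ge\frac{N}{2(1+k^2)}\ge2.\qquad∎$$

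**Lemma 10.** *Let $H$ be a sum of $m$ independent $q$-sparse matrices $D_i$, and let $\mu=mq$. For every integer $k\ge1$ and every $\tau>0$,*
$$\mathbf E\,\mathbf 1\{H>\tau\}\preceq\max_{0\le a\le k}\Big(\frac{6(\mu+a)}\tau\Big)^{2k}\min\{1,\mu\}^a\;I.$$

*Proof.* Let $H$ act by multiplication on square-integrable $\mathbb R^d$-valued functions of $(D_i)$. Write $\mathbf E_i$ for integration over $D_i$, and $\Pi_a$ for the projection onto degree $a$ in the Hoeffding decomposition. Multiplication by $D_i$ commutes with $\mathbf E_j$ for $j\ne i$. Hence $H$ changes the degree by at most one.

If $F$ has degree at most $a$, then
$$0\le\langle F,HF\rangle\le2\sum_i\|D_i^{1/2}\mathbf E_iF\|^2+2\sum_i\|F-\mathbf E_iF\|^2\le2(\mu+a)\|F\|^2.$$
So $\|\Pi_bH\Pi_{b'}\|\le2(\mu+a)$ for $b,b'\le a$. If $F$ and $F'$ have pure degrees $b-1$ and $b$, then
$$\langle F',HF\rangle=\sum_i\langle F'-\mathbf E_iF',D_i\mathbf E_iF\rangle\le\sqrt{\mu b}\,\|F'\|\|F\|.$$

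For a constant unit vector $u$, expand $H^ku$ into at most $3^k$ nonzero terms $\Pi_{a_k}H\cdots\Pi_{a_1}Hu$. A term whose largest degree is $a$ contains at least $a$ upward steps. Its norm is therefore at most $(2(\mu+a))^k\min\{1,\mu\}^{a/2}$. Conclude with $\mathbf 1\{H>\tau\}\preceq(H/\tau)^{2k}$. ∎

For $Q\succeq0$, let $\Omega(Q)=\mathbf E\,s_K(Q^{1/2}G)$. This function is nonnegative, increasing, subadditive and homogeneous of degree $1/2$.

**Lemma 11.** *If $D$ is $N^{-12}$-sparse, then $\mathbf E\,\Omega(D)\le\omega(K)/2$.*

*Proof.* For an integer $s\ge4$, let $\psi(s)$ be the supremum of $\mathbf E\,\Omega(D)$ over $N^{-3s}$-sparse $D$. Let $H$ be the sum of $N^s$ independent copies of such a $D$. Applying Lemma 9 $s$ times, starting from the vectors $D_i^{1/2}G_i$, gives $\mathbf E\,\Omega(H)\ge2^s\,\mathbf E\,\Omega(D)$.

Put $\beta=s\log N$, so that $\mu=e^{-2\beta}$. For an integer $j\ge1$, take $k=\lceil3\beta j\rceil\le4\beta j$. Since $\max_{a\ge0}(1+a)^ke^{-\beta a}\le e^\beta\big(k/(e\beta)\big)^k$, Lemma 10 gives
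$$\mathbf E\,\mathbf 1\{H>24j\}\preceq e^{2\beta-2k}I\preceq N^{-3sj}I.$$
From $H\preceq24\big(I+\sum_{j\ge1}\mathbf 1\{H>24j\}\big)$ we obtain
$$2^s\psi(s)\le5\,\omega(K)+5\sum_{j\ge1}\psi(sj).$$
The number $\Psi=\sup_{s\ge4}2^s\psi(s)$ is finite, because $\Omega(D)\le\max_{x\in K}|x|\sqrt{\operatorname{tr}D}$. The last display gives $\Psi\le5\,\omega(K)+\Psi/3$. Hence $\psi(4)\le\Psi/16\le\omega(K)/2$. ∎

### C.2 The score martingale

Let $\theta_t=tX+B_t$, where $B$ is an independent Brownian motion. Let $a_t$ and $\Gamma_t$ be the conditional mean and covariance of $X$ given $(\theta_u)_{u\le t}$. They depend on this path only through $\theta_t$. The standard filtering equations are
$$d\theta_t=a_t\,dt+d\tilde B_t,\qquad da_t=\Gamma_t\,d\tilde B_t,$$
where $\tilde B$ is a Brownian motion. Thus $Y_t=\theta_t-ta_t$ is a martingale with $dY_t=(I-t\Gamma_t)\,d\tilde B_t$, and $Y_1$ has the law of $\rho(X)$.

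For $t\in[1/2,1]$, the hypothesis gives $\mathbf E\Gamma_t\preceq\mathbf E\Gamma_{1/2}\preceq I/96$. Hence $D_t=\min\{2\Gamma_t,I\}$ is $1/48$-sparse, and $(I-t\Gamma_t)^2\succeq I-D_t$.

Let $k=\lceil6\log_2N\rceil$, and take $m=48k$ independent copies $(Y^i,D^i)$. Put $P_t=\mathbf 1\{\sum_iD_t^i>m/2\}$. Lemma 10, with $\mu=k$, shows that $\mathbf EP_t\preceq4^{-k}I\preceq N^{-12}I$. Using another independent Brownian motion $B'$, define on $[1/2,1]$
$$M_t=\frac1{\sqrt m}\sum_iY_t^i+R_t,\qquad R_t=\frac1{\sqrt2}\int_{1/2}^tP_u\,dB'_u.$$
This martingale is centered, and its quadratic variation satisfies
$$\frac{d\langle M\rangle_t}{dt}\succeq I-\frac1m\sum_iD_t^i+\frac12P_t\succeq\frac12I.$$

For $\epsilon>0$, the function $\varphi(t,x)=\mathbf E\,s_K\big(x+\sqrt{(1-t)/2+\epsilon}\,G\big)$ is smooth and convex in $x$, with bounded gradient. It solves $\partial_t\varphi+\frac14\Delta\varphi=0$. By Itô's formula, $\varphi(t,M_t)$ is a submartingale. Letting $\epsilon\to0$ and applying Jensen's inequality,
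$$\mathbf E\,s_K(M_1)\ge\mathbf E\,s_K(M_{1/2}+G/2)\ge\omega(K)/2.$$

Given the process $P$, the vector $R_1$ is Gaussian with covariance $D/4$, where $D=2\int_{1/2}^1P_t\,dt$ is $N^{-12}$-sparse. Lemma 11 gives $\mathbf E\,s_K(R_1)\le\omega(K)/4$. By subadditivity of $s_K$,
$$\omega(K)/2\le\sqrt m\;\mathbf E\,s_K(\rho(X))+\omega(K)/4.$$
Since $m\le C\log(1+\kappa(K))$, the proposition follows. ∎
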